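# Gradient Flow on Wide High-Frequency Neural Networks Converges to Exact Smooth Isometric Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

One can try to solve the isometric embedding equation by training a neural network on the squared error of its induced metric. This loss is non-convex, and the linearized equation loses derivatives. We prove that plain gradient flow overcomes both obstacles. Given any smooth metric on a closed manifold, we take a two-layer sinusoidal network with random frequencies at a sufficiently high scale $1/h$, tapered Gaussian output weights, and at least $C\log(1/h)$ outputs. With high probability, its infinite-width gradient flow converges in $C^\infty$, faster than any power of time, to an exact smooth isometric embedding. No regularization or noise is used, and no solution is assumed to exist. The argument is therefore a new proof of Nash's smooth embedding theorem for closed manifolds. For a fixed manifold, metric and scale, gradient descent on both layers approaches such an embedding within $\varepsilon$ in $C^2$, with width, sample size and number of steps polynomial in $1/\varepsilon$. We also prove local convergence in $\mathbb R^3$ near every closed surface of positive curvature.

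## 1. Introduction

A common way to solve a partial differential equation (PDE) with deep learning is to parametrize the unknown by a neural network and run gradient descent on the squared residual (Raissi et al., 2019). Over-parametrization explains why this can succeed. A wide network evolves by an almost constant kernel (Jacot et al., 2018; Du et al., 2019), and for a linear PDE the limiting dynamics is linear (Luo & Yang, 2020; Jiang et al., 2023). For a non-linear PDE the problem remains non-convex at infinite width. Sirignano et al. (2026) proved global convergence for a class of semilinear elliptic equations, assuming a unique solution and a linearization that maps $H^2\cap H^1_0$ onto $L^2$.

Feng et al. (2023) raised the question for the isometric embedding system $\partial_iu\cdot\partial_ju=g_{ij}$. They studied a graph in $\mathbb R^3$ fitted to the two diagonal equations at finitely many points, starting from derivatives close to the target values. The underlying question is whether training from a random start produces an isometric embedding of a general Riemannian manifold. A general answer needs more than three outputs. The flat torus has no $C^2$ isometric immersion in $\mathbb R^3$, and a recent preprint gives a smooth metric with no smooth local one (OpenAI, 2026).

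This system lies outside the existing convergence theory. It is fully non-linear, its solutions are far from unique, and the right inverse of its linearization loses derivatives. Nash (1956) handled that loss by combining the right inverse with a schedule of smoothing operators, a method developed further by Moser (1966). Günther (1989) avoided it by an elliptic reformulation. Gradient descent has neither a right inverse nor a schedule. Its classical analysis for ill-posed equations (Hanke et al., 1995) assumes a nearby solution and a tangential cone condition.

Several algorithms for the problem are known. Minimizing a metric distortion works well in experiments (McQueen et al., 2016; Chern et al., 2018), and Menon (2021) proposed a stochastic relaxation. Verma (2013) computes approximate embeddings by implementing the spirals of Nash (1954). Wang & Zhu (2015) correct the heat kernel map of Bérard et al. (1994) to an exact embedding by Günther's iteration. Gao et al. (2026) prove error estimates for a finite element continuation method for positively curved spheres. None of these works proves that descent on the least-squares loss converges to an isometric embedding.

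We prove this for every smooth metric on every closed manifold, for a sinusoidal network with a high enough frequency scale and enough outputs. Theorem 3.1 gives exact convergence at infinite width, and Theorem 3.2 treats finite networks. Theorem 3.3 bounds the number of outputs independently of the scale, using a deterministic start. Theorem 3.4 is a local result that holds at every scale and includes convex surfaces in $\mathbb R^3$.

The proof shows that gradient flow carries out both halves of Nash's construction by itself. It first finds a system of Nash spirals, through a convex problem hidden at each point. It then removes the remaining error, with the network's kernel supplying the smoothing.

## 2. Preliminaries

### 2.1. Manifolds in Euclidean Spaces

Let $M$ be a closed connected smooth $n$-manifold. By Whitney's theorem we may regard it as a submanifold of the unit ball of some $\mathbb R^d$, which provides the inputs of the network. The induced metric $g_0$ defines the connection $\nabla$, the divergence, tensor norms and the volume $|M|$. The prescribed metric $g$ is any smooth Riemannian metric. We fix $\kappa\ge1$ with
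$$\kappa^{-1}g_0\le g\le\kappa g_0 .$$

A map $u:M\to\mathbb R^q$ is *isometric* if $du\cdot du=g$. It is *free* if the $n(n+3)/2$ vectors $\partial_iu$ and $\partial_i\partial_ju$, $i\le j$, are linearly independent at every point.

### 2.2. Over-parametrized Neural Networks

Fix an even integer $s\ge 2n+4$ and a scale $h\in(0,1]$. The network is
$$u_\theta(x)=\frac h{\sqrt m}\sum_{r=1}^m\big(a_r\cos(\omega_r\cdot x)+b_r\sin(\omega_r\cdot x)\big),\qquad a_r,b_r\in\mathbb R^q,\quad\omega_r\in\mathbb R^d .$$
All the parameters $\theta=(a_r,b_r,\omega_r)_{r\le m}$ are trained.

The initialization is a version of random Fourier features (Rahimi & Recht, 2007). Let $\mu$ be the Student distribution on $\mathbb R^d$ with density proportional to $(1+|w|^2)^{-s-(d-n)/2}$. Its moments of order less than $2s-n$ are finite. Let $\chi(w)=\exp(-1/(1-|w|^2))$ for $|w|<1$, and $\chi(w)=0$ otherwise. Independently for each neuron, we draw
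$$w_r\sim\mu,\qquad\omega_r=w_r/h,\qquad (a_r,b_r)\sim\mathcal N\big(0,\ q^{-1}\chi(w_r)^2I_{2q}\big).\tag{1}$$
As $m\to\infty$, the initial network converges in law to a Gaussian field, which is smooth because of the taper $\chi$. We call this field the initial network of width $m=\infty$.

For independent uniform points $x_1,\dots,x_N\in M$, the loss and the iteration are
$$\hat L(\theta)=\frac1{4N}\sum_{i=1}^N|du_\theta\cdot du_\theta-g|^2(x_i),\qquad\theta_{j+1}=\theta_j-\gamma\tau\nabla\hat L(\theta_j).\tag{2}$$
Here $\tau>0$ is the time step. The factor $\gamma=c_s|M|h^{-n}$, with $c_s=(2\pi)^{-n}\int_{\mathbb R^n}(1+|\xi|^2)^{-s}d\xi$, only fixes the unit of time.

The expected tangent kernel of $u_\theta/h$ at initialization is $\Theta(x,y)I_q$, where
$$\Theta(x,y)=\int\big(1+q^{-1}\chi(w)^2\,x\cdot y\big)\cos\frac{w\cdot(x-y)}h\,d\mu(w).$$
Put $Kf(x)=c_sh^{-n}\int_M\Theta(x,y)f(y)\,dy$. The *infinite-width gradient flow* is
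$$\partial_tu=h^2K\operatorname{div}\big((du\cdot du-g)\nabla u\big).\tag{3}$$
It has a unique global smooth solution for each smooth initial map (Lemma A.3). Appendix B shows that (2) follows it.

## 3. Main Results

We say that $u(t)$ *converges rapidly* to $u_\infty$ if
$$\|u(t)-u_\infty\|_{C^k}\le C_{k,p}(1+t)^{-p}\qquad\text{for all }k,p\in\mathbb N\text{ and }t\geq0.\tag{4}$$

### 3.1. Gradient Flow for Isometric Embedding

**Theorem 3.1.** *There are $C=C(d,s,\kappa)$ and $h_0=h_0(M,g,s,\kappa)>0$ with the following property. Let $h\le h_0$ and $\delta\in(0,1)$, and suppose*
$$q\ge C\log\frac1{h\delta},\qquad C\log\frac1{h\delta}\le m\le\infty .$$
*With probability at least $1-\delta$, the flow (3) started at the random network (1) converges rapidly to a smooth free isometric embedding $u_\infty:(M,g)\to\mathbb R^q$. The constants in (4) are non-random and independent of $m$.*

The initialization uses no information about $g$ beyond the choice of $h$ and $q$. The initial residual is in general of order one. The proof has two stages.

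*Reaching a small residual.* Let $\xi$ be the projection of $w$ to $T_xM$. On the wave $e^{iw\cdot x/h}$, the operator $K$ acts to leading order as multiplication by a positive symbol $\sigma(x,\xi)$. Training therefore multiplies each initial wave by an amplitude $e^{-\sigma Q(\xi,\xi)}$, where the symmetric tensor $Q(t,x)$ is the time integral of the leading-order residual. If $\nu$ is the spectral measure of the initial network, then $Q(\cdot,x)$ follows the gradient flow of
$$\varphi_x(Q)=\langle g,Q\rangle+\int\frac{e^{-2\sigma Q(\xi,\xi)}}{2\sigma}\,d\nu(w).\tag{5}$$
This function is convex, and it is coercive because $g$ is positive definite. So the residual becomes small in bounded time, and the map remains uniformly free.

*Removing the residual.* Write $v=u/h$, $D=h\nabla$ and $R=Dv\cdot Dv-g$. For a symmetric 2-tensor $S$ and a vector field $X$, set
$$YS=(h\operatorname{div}S,\ S),\qquad J(X,S)=X^iD_iv+S^{ij}D_iD_jv .$$
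Then $JYS=h\operatorname{div}(S\,Dv)$, and integration by parts turns (3) into
$$\partial_tv=KJYR,\qquad\partial_tR=-2\,Y^*J^*KJ\,YR.\tag{6}$$
There is no spectral gap, because $K$ is smoothing. However, $Y$ does not depend on $v$, and freeness means that $J$ is injective. This gives an energy estimate that keeps the high Sobolev norms of $R$ bounded even if those of $v$ grow linearly in time. Interpolation then makes the low norms of $R$ decay fast enough to close the argument.

Appendix A contains the proof.

### 3.2. Gradient Descent for Finite Networks

**Theorem 3.2.** *Fix $h,q,\delta$ as in Theorem 3.1, and put $\zeta=m^{-1/4}+N^{-1/2}+\tau$. There are constants $C'$ and $C_p$, depending on $M,g,s,h,q,\delta$, such that the following holds when $\zeta\le1/C'$. With probability at least $1-2\delta$, the embedding $u_\infty$ of Theorem 3.1 exists, and the iterates (2) satisfy*
$$\|u_{\theta_j}-u_\infty\|_{C^2}\le C_p(1+j\tau)^{-p}+C'(1+j\tau)\zeta$$
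*for all $p\in\mathbb N$ and all $j$ with $j\tau\le\zeta^{-1/3}$.*

Take $j\tau$ to be a small power of $1/\varepsilon$. For every $\beta>0$, accuracy $\varepsilon$ is then reached with width $O(\varepsilon^{-4-\beta})$, with $O(\varepsilon^{-2-\beta})$ samples, and in $O(\varepsilon^{-1-\beta})$ steps. The bound controls both the metric and the second fundamental form on all of $M$.

### 3.3. Gradient Flow in Fixed Dimension

The logarithm in Theorem 3.1 pays for the fluctuations of the Gaussian weights. A deterministic start removes it.

**Theorem 3.3.** *There are $w_1,\dots,w_l\in\mathbb R^d$, depending only on $d$ and $\kappa$, such that for $h\le h_0(M,g,s,\kappa)$ the flow (3), with $q=2l$ and*
$$u(0,x)=h\,l^{-1/2}\big(\cos(w_r\cdot x/h),\ \sin(w_r\cdot x/h)\big)_{r\le l},$$
*converges rapidly to a smooth free isometric immersion. If $\kappa$ is close enough to $1$, depending only on $d$, one can take $q=d(d+1)$.*

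Applying this to $g-\lambda^2g_0$ for a small $\lambda>0$, and appending the fixed outputs $\lambda x$, gives an embedding. By the Nash–Kuiper theorem (Nash, 1954; Kuiper, 1955) and smoothing, the inputs can be chosen with $d=2n$ and $\kappa$ arbitrarily close to $1$. Then $4n(n+1)$ outputs suffice. This does not improve the dimensions known for existence (Gromov, 1986).

Near a suitable map, $h$ need not be small.

**Theorem 3.4.** *Fix any $h\in(0,1]$. Let $u_*:M\to\mathbb R^q$ be a smooth embedding, and suppose that either*

1. *$u_*$ is free, or*
2. *$n=2$, $q=3$, and $u_*(M)$ has positive Gauss curvature.*

*For every smooth pair $(u(0),g)$ close enough to $(u_*,du_*\cdot du_*)$ in $C^{5s+2}\times C^{4s}$, the flow (3) converges rapidly to a smooth isometric embedding of $(M,g)$.*

Both theorems are proved in Appendix C.

## 4. Examples

*Sphere.* Let $g$ be a smooth metric sufficiently close to the round metric in $C^{4s}$. By Theorem 3.4, the flow started at the round sphere converges to an isometric embedding of $g$ in $\mathbb R^3$.

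*Torus.* The embedding $(e^{i\phi_1},e^{i\phi_2},e^{i(\phi_1+\phi_2)})$ of the torus in $\mathbb R^6$ is free. Started there, the flow realizes every sufficiently close smooth metric. Theorem 3.1 covers all other metrics on the sphere and the torus, with more outputs.

## 5. Conclusion

With a high enough frequency scale and logarithmically many outputs, infinite-width gradient flow from a random start converges to an exact smooth isometric embedding. Finite gradient descent follows it at a cost polynomial in the inverse accuracy. We have not made $h_0$ explicit, or tracked how the constants of Theorem 3.2 depend on $h$. The result in $\mathbb R^3$ is local. Global convergence at an arbitrary scale remains open.

## A. Proof of Theorem 3.1

### A.1. Notation and Basic Estimates

We use $v,D,R,Y,J$ from (6). Let $\Lambda=(1+D^*D)^{1/2}$, acting on tensor fields. For integers $a$, define
$$\|f\|_a^2=h^{-n}\int_M|\Lambda^af|^2,\qquad|f|_a=\max_{j\le a}\sup_M|D^jf|\quad(a\ge0).$$
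These are the Sobolev and $C^a$ norms of the rescaled manifold $(M,h^{-2}g_0)$.

**Constants.** Unless stated otherwise, $C$ and $c$ depend only on $d$, $s$, the indices of the norms, and the parameters named in the statement. The estimates hold for $h$ below a threshold that may also depend on $M$ and $g$. Neither the constants nor the threshold depend on $q$. Section A.2 and the lemmas of this section also hold for every fixed $h\in(0,1]$, with the same proofs, if the constants may depend on $M$ and $h$.

For small $h$, the rescaled manifolds have uniformly bounded geometry. The Sobolev and interpolation inequalities therefore hold with uniform constants. So do the following product estimates, which follow from the Leibniz rule, interpolation and duality (Moser, 1966):
$$\begin{aligned}\|JF\|_a&\le C|J|_{|a|}\|F\|_a,\\ \|JF\|_a&\le C\big(|J|_0\|F\|_a+|J|_a\|F\|_0\big)&&(a\ge0),\\ \|\Lambda^a(JF)-J\Lambda^aF\|_0&\le C\big(|J|_1\|F\|_{a-1}+|J|_a\|F\|_0\big)&&(a\ge2\text{ even}).\end{aligned}\tag{7}$$
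They hold for $J^*$ as well.

By the Ricci identity, $[\nabla^*\nabla,\operatorname{div}]S$ is a sum of contractions of $\mathrm{Rm}\otimes\nabla S$ and $\nabla\mathrm{Rm}\otimes S$. Thus $[\Lambda^2,Y]$ has order one, and
$$\|[\Lambda^a,Y]S\|_b\le C\|S\|_{a+b-1}\qquad(a\ge2\text{ even},\ b\in\mathbb Z).\tag{8}$$

Let $\Psi_h^a$ denote the semiclassical pseudodifferential operators of order $a$, and put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We use their standard calculus (Zworski, 2012, Chapter 14; Dyatlov & Zworski, 2019, Appendix E). The operator $\Lambda^a$ lies in $\Psi_h^a$ and has principal symbol $\langle\xi\rangle^a$. If $A\in\Psi_h^a$ has principal symbol $\sigma_A$, then the following hold.

- **(P1)** The norm of $A:H^{a+b}\to H^b$ is at most $\sup\langle\xi\rangle^{-a}|\sigma_A|+o(1)$ as $h\to0$. If $\sigma_A=0$, then $A\in h\Psi_h^{a-1}$.
- **(P2)** For smooth $\phi$, the operator $h^{-1}[A,\phi]$ lies in $\Psi_h^{a-1}$ and has principal symbol $-i\,\partial_\xi\sigma_A\cdot d\phi$.
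- **(P3)** For real $\phi$, we have $e^{-i\phi/h}A(fe^{i\phi/h})=\sigma_A(x,d\phi)f+O(h)$ in $C^\infty$, uniformly for $f,\phi$ in bounded subsets of $C^\infty$.

**Lemma A.1.** *The operator $K$ lies in $\Psi_h^{-2s}$, uniformly in $q$. Its principal symbol satisfies $2^{-s}\le\sigma(x,\xi)\le2$ for $|\xi|\le1$. Moreover,*
$$\|(K-\Lambda^{-2s})f\|_{a+2s+1}\le C\|f\|_a,\qquad\langle f,Kf\rangle\ge c\|f\|_{-s}^2.\tag{9}$$

*Proof.* Write $K=K_0+q^{-1}K_1$, following the two terms of $\Theta$. Both operators are positive semidefinite.

The measures $\mu$ and $\chi^2\mu$ are radial. Their marginals on $\mathbb R^n$, multiplied by $(2\pi)^nc_s$, have densities $p_0=\langle\xi\rangle^{-2s}$ and $p_1$. Here $p_1$ is smooth, radial and compactly supported, with $0\le p_1\le p_0$. Put
$$k_i(|z|)=(2\pi)^{-n}\int_{\mathbb R^n}e^{iz\cdot\xi}p_i(\xi)\,d\xi.$$
The kernel of $K_0$ is $h^{-n}k_0(|x-y|/h)$, and that of $K_1$ is $(x\cdot y)h^{-n}k_1(|x-y|/h)$. Away from the diagonal, both are $O(h^\infty)$ with all derivatives.

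In a small convex chart $\phi$, write $\phi(y)-\phi(y')=G(y,y')(y-y')$, where $G$ is the mean of $d\phi$ along the segment. Let $H=(G^\top G)^{1/2}$. A linear change of variables gives
$$h^{-n}k_i\Big(\frac{|\phi(y)-\phi(y')|}h\Big)=(2\pi h)^{-n}\int e^{i(y-y')\cdot\xi/h}\,\frac{p_i(H^{-1}\xi)}{\det H}\,d\xi .$$
On the diagonal $H^2=g_0$, and $\det H$ cancels the volume density. Hence $K\in\Psi_h^{-2s}$, with
$$\sigma=\langle\xi\rangle^{-2s}+q^{-1}|x|^2p_1(\xi).$$
Now (P1) gives the first inequality. It also gives $\Lambda^sK_0\Lambda^s=I+O(h)$, and hence the second inequality for small $h$.

For any fixed $h$, the operator $\Lambda^sK\Lambda^s$ is nonnegative and differs from the identity by a compact operator. It suffices to show that it is injective. If $Kf=0$, then $f$ is smooth by ellipticity, and $\langle f,K_0f\rangle=0$. So the Fourier transform in $\mathbb R^d$ of the measure $f\,d\mathrm{vol}_M$ vanishes, and $f=0$. ∎

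The rescaled manifold has large volume, so a pointwise small residual need not be small in $L^2$. We therefore use uniformly local norms, in the spirit of Kato (1975). For $z\in M$ and $\eta\in[0,1]$, let
$$\psi=\psi_z=\big(1+\eta^2|x-z|^2/h^2\big)^{-n},$$
$$K_\psi=\psi K\psi^{-1},\qquad Y_+=\psi Y\psi^{-1},\qquad Y_-=\psi^{-1}Y\psi .$$

**Lemma A.2.** *With constants independent of $z$ and $\eta$,*
$$\|(K_\psi-K)f\|_{a+2s+1}\le C\eta\|f\|_a,\qquad\|(Y_\pm-Y)S\|_a\le C\eta\|S\|_a.\tag{10}$$
*For $a\ge0$, and with $\eta>0$ in the second inequality,*
$$|f|_a\le C\sup_z\|\psi_zf\|_{a+n},\qquad\sup_z\|\psi_zf\|_a\le C_\eta|f|_a.\tag{11}$$

*Proof.* Let $y=\eta(x-z)/h$ and $P(y)=(1+|y|^2)^n$. Right multiplication of an operator by $y_j$ is the sum of left multiplication and the commutator with $y_j$. These operations commute, so Taylor's formula gives the finite sum
$$K_\psi-K=\sum_{\alpha\ne0}\frac{\eta^{|\alpha|}}{\alpha!}\,\frac{\partial^\alpha P}P(y)\,K_\alpha .$$
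Here $K_\alpha$ is an iterated commutator of $K$ with the functions $x_j/h$. By (P1) and (P2), it is uniformly bounded from $H^a$ to $H^{a+2s+1}$. The coefficients have bounded $D$-derivatives. This proves the first estimate.

The second follows from $(Y_\pm-Y)S=\mp(S\,D\log\psi,0)$ and $|D\log\psi|_{|a|}\le C\eta$.

The first inequality in (11) is the Sobolev inequality on the ball of radius $h$ about $z$. The second follows from $|D^j\psi|\le C\psi$ and $h^{-n}\int_M\psi^2\le C_\eta$. ∎

Taking $\eta=1$ in (9)–(11), and using $2s\ge n+3$, we obtain
$$|K\,h\operatorname{div}W|_{a+2}\le C|W|_a\qquad(a\ge0).\tag{12}$$

**Lemma A.3.** *For smooth $v(0)$, the flow has a unique global smooth solution. For fixed $M,g,h$ and $a\geq1$, the norm $|v(t)|_a$ is bounded in terms of $t$ and $|v(0)|_a$.*

*Proof.* By (12), the vector field
$$\mathcal F(v)=K\,h\operatorname{div}\big((Dv\cdot Dv-g)Dv\big)$$
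is a continuous cubic polynomial from $C^a$ to $C^{a+1}$ for each $a\ge1$. So there is a unique local solution in $C^1$.

Since $K\ge0$, the norm $\|R\|_0$ does not increase. Thus $Dv$ is bounded in $L^4$, and $R\,Dv$ is bounded in $L^1\subset H^{-n}$. Hence $\partial_tv$ is bounded in $H^{2s-n-1}\subset C^1$, and the solution is global. The higher bounds follow by induction on $a$ from $v(t)=v(0)+\int_0^t\mathcal F(v)$. ∎

### A.2. Convergence from a Small Residual

Call $v$ *$B$-nondegenerate* if $|J|_s\le B$ and
$$\|YS\|_a\le B\|JYS\|_a\qquad\text{for }a\in\{0,-s\}\text{ and all smooth symmetric }S.$$
Two facts follow from (7).

- If $|J|_s\le C$ and the least singular value of $J$ is everywhere at least $c$, then $v$ is $B$-nondegenerate with $B=B(c,C)$. Indeed, $(J^*J)^{-1}J^*$ is a left inverse that is bounded in $|\cdot|_s$.
- If $v$ is $B$-nondegenerate and $|v'-v|_{s+2}$ is small in terms of $B$, then $v'$ is $2B$-nondegenerate.

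Along the flow, put
$$E_a=\sup_z\|\psi_zR\|_a,\qquad\Gamma_k=1+|J|_{k+s}.$$

**Lemma A.4.** *Let $k\ge4s$ be even, and let $\eta\geq 0$ be small in terms of $B$ and $k$. At any time when $v$ is $B$-nondegenerate, the tensor $S=\psi_zR$ satisfies*
$$\frac d{dt}\|S\|_0^2\le-c\|S\|_{-s}^2,\tag{13}$$
$$\frac d{dt}\|S\|_k^2\le C\,\Gamma_k^2\|S\|_1^2.\tag{14}$$
*Moreover,*
$$|\partial_tv|_{s+2}\le CE_1,\qquad|\partial_tv|_{k+s+2}\le C(E_k+\Gamma_kE_1).\tag{15}$$

*Proof.* By (6),
$$\psi\,\partial_tv=K_\psi JY_+S,\qquad\partial_tS=-2\,Y_-^*J^*K_\psi JY_+S.$$
We repeatedly use $\|S\|_a\le\|YS\|_a$, which holds because $S$ is a component of $YS$.

*Proof of (13).* The derivative equals $-4\langle JY_-S,K_\psi JY_+S\rangle$. By (10) and nondegeneracy,
$$\|JY_\pm S-JYS\|_{-s}\le C\eta\|S\|_{-s}\le C\eta\|JYS\|_{-s}.$$
By (9) and (10), the derivative is at most $-(c-C\eta)\|JYS\|_{-s}^2$. Nondegeneracy now gives (13).

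*Proof of (14).* Set $F=Y_+S$ and $f=K_\psi JF$. Then
$$\frac d{dt}\|S\|_k^2=-4\big\langle\Lambda^{-k-s}Y_-\Lambda^{2k}S,\ \Lambda^{k+s}J^*f\big\rangle.\tag{16}$$
Define
$$\tilde S=\Lambda^{k-s}S,\qquad\Xi=\|YS\|_{k-s},\qquad e=\eta\,\Xi+\|YS\|_{k-s-1}+\Gamma_k\|S\|_1 .$$
Write $f_1\approx f_2$ when $\|f_1-f_2\|_0\le Ce$. By (8) and (10),
$$\Lambda^{-k-s}Y_-\Lambda^{2k}S\approx Y\tilde S,\qquad\Lambda^{k-s}F\approx\Lambda^{k-s}YS\approx Y\tilde S.\tag{17}$$
By (7), (9) and (10),
$$\|f\|_{k+s-1}\le C\|JF\|_{k-s-1}\le Ce,\qquad\|f\|_0+\|F\|_0\le C\|S\|_1.$$
It follows that
$$\Lambda^{k+s}J^*f\approx J^*\Lambda^{k+s}f\approx J^*\Lambda^{k-s}(JF)\approx J^*J\Lambda^{k-s}F\approx J^*JY\tilde S.$$
The first and third steps use the commutator estimate in (7). The second uses that $K_\psi-\Lambda^{-2s}$ gains $2s+1$ derivatives. The last uses (17).

By nondegeneracy and (17), $\|JY\tilde S\|_0\ge B^{-1}(\Xi-Ce)$. Therefore (16) is at most
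$$-4\|JY\tilde S\|_0^2+Ce(\Xi+e)\le-c\,\Xi^2+Ce^2.$$
Interpolation gives $\|YS\|_{k-s-1}\le\lambda\Xi+C_\lambda\|S\|_1$ for every $\lambda>0$. For small $\lambda$ and $\eta$, the terms in $\Xi^2$ are absorbed. This proves (14).

*Proof of (15).* By (9)–(11),
$$|\partial_tv|_a\le C\sup_z\|JY_+S\|_{a+n-2s}.$$
The index on the right is at most $0$ when $a=s+2$, and at most $k-1$ when $a=k+s+2$. Apply (7). ∎

**Proposition A.5.** *For all $B\ge1$ and $\vartheta>0$ there is $\varepsilon>0$ with the following property. Suppose that $v(0)$ is smooth and $B$-nondegenerate, and that*
$$|Dv(0)|_{5s+1}+|g|_{4s}\le B,\qquad|R(0)|_0\le\varepsilon .$$
*Then $|v(t)-v(0)|_{s+2}\le\vartheta$ for all $t$, and $v$ converges rapidly to a smooth solution of $Dv\cdot Dv=g$. Each constant in (4) is bounded in terms of $M,g,s,h,B$ and finitely many norms of $v(0)$.*

*Proof.* Decrease $\vartheta$ so that $|v-v(0)|_{s+2}\le\vartheta$ implies $2B$-nondegeneracy.

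*Step 1: the flow stays nondegenerate.* Take $k=4s$, and fix $\eta>0$ as in Lemma A.4 for $2B$. By (11), we have $E_0(0)\le C\varepsilon$ and $E_k(0)\le B'$ for a constant $B'\ge1$. Consider the maximal time interval on which
$$E_k\le2B',\qquad|v-v(0)|_{s+2}\le\vartheta.\tag{18}$$

On this interval, combine (13) with the interpolation inequality
$$\|S\|_0\le\|S\|_{-s}^{k/(k+s)}\,\|S\|_k^{s/(k+s)}.$$
For each $z$, the function $y=\|S\|_0^2$ then satisfies
$$y'\le-c\,y^{1+s/k}.\tag{19}$$
Since $k=4s$, this gives $E_0\le C\min(\varepsilon,t^{-2})$. Interpolating again,
$$E_1(t)\le C\min(\varepsilon,t^{-2})^{1-1/(4s)}.\tag{20}$$
In particular $(1+t)^2E_1^2\le C(1+t)^{-2+1/s}$, which is integrable. By dominated convergence, the integrals $\int E_1\,dt$ and $\int(1+t)^2E_1^2\,dt$ tend to zero with $\varepsilon$, uniformly in the length of the interval.

By (15),
$$\Gamma_k(t)\le\Gamma_k(0)+C\int_0^t(E_k+\Gamma_kE_1)\,dt'.\tag{21}$$
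Gronwall's inequality gives $\Gamma_k\le C(1+t)$. Then (14) and (15) give
$$E_k(t)^2\le B'^2+C\int_0^t(1+t')^2E_1^2\,dt',\qquad|v(t)-v(0)|_{s+2}\le C\int_0^tE_1\,dt'.$$
For small $\varepsilon$, both inequalities in (18) are therefore strict. By continuity they hold for all time.

*Step 2: higher derivatives.* Now $h$ is fixed, and constants may depend on all the data. Take $\eta=0$, so that $\psi=1$ and Lemma A.4 applies to every even $k\ge4s$. For fixed $h$, the weighted and unweighted norms are equivalent. So (20) still shows that $E_1$ and $(1+t)^2E_1^2$ are integrable.

Put $E^*(t)=1+\sup_{t'\le t}E_k(t')$. By (21), $\Gamma_k(t)\le C(1+t)E^*(t)$. By (14),
$$E^*(t)^2\le C+C\int_0^t(1+t')^2E_1(t')^2E^*(t')^2\,dt'.$$
Hence $E_k$ is bounded, and (19) holds for this $k$. This gives $E_0\le C(1+t)^{-k/(2s)}$.

Since $k$ is arbitrary, interpolation shows that every Sobolev norm of $R$ decays faster than any power of $t$. By (21), every $\Gamma_k$ is bounded. By (15), every $C^k$ norm of $\partial_tv$ decays faster than any power of $t$. Integrating in time completes the proof. ∎

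### A.3. Reaching a Small Residual

Let $\nu$ be a measure of mass at most one on the closed unit ball of $\mathbb R^d$. Recall that $\xi=\xi(x,w)$ is the projection of $w$ to $T_xM$, and write $t_-=\max(-t,0)$.

We call $\nu$ *$\alpha$-spanning* if, for every $x\in M$ and every symmetric 2-tensor $Q$ at $x$,
$$|Q|=1\ \text{ and }\ \langle g,Q\rangle\le\alpha\quad\Longrightarrow\quad\int Q(\xi,\xi)_-\,d\nu\ge\alpha .$$
Apply this to whichever of $\pm Q/|Q|$ pairs nonpositively with $g$. By Cauchy–Schwarz,
$$\int Q(\xi,\xi)^2\,d\nu\ge\alpha^2|Q|^2\qquad\text{for every }Q.\tag{22}$$

We call $\nu$ *$\alpha$-separating* if
$$\int|1-e^{iw\cdot y}|^2\,d\nu\ge\alpha\min(|y|^2,1)\qquad\text{for all }|y|\le2/h.$$

In this subsection, constants may depend on $\kappa$ and $\alpha$. For each $x$, let $Q(t,x)$ be the gradient flow of (5) with $Q(0,x)=0$. Explicitly,
$$A=e^{-\sigma Q(\xi,\xi)},\qquad\partial_tQ=\rho:=\int A^2\,\xi\otimes\xi\,d\nu-g .$$

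**Lemma A.6.** *If $\nu$ is $\alpha$-spanning, then $c\le A\le C$ and $|\rho|\le Ce^{-ct}$ for all $t\ge0$.*

*Proof.* If $\langle g,Q\rangle>\alpha|Q|$, then $\varphi_x(Q)\ge\alpha|Q|$. Otherwise, use $e^y\ge y^2/2$ for $y\ge0$, together with the spanning condition, to get
$$\varphi_x(Q)\ge2^{-s}\alpha^2|Q|^2-|g||Q|.$$
Along the flow, $\varphi_x(Q)\le\varphi_x(0)\le2^{s-1}$. Hence $|Q|\le C$, which gives the bounds on $A$.

The Hessian of $\varphi_x$ in a direction $Q'$ is $\int2\sigma A^2Q'(\xi,\xi)^2d\nu$. By (22), it is at least $c|Q'|^2$. Since $\partial_t\rho=-(\nabla^2\varphi_x)\rho$, the tensor $\rho$ decays exponentially. ∎

Regard $V=L^2(\nu;\mathbb C)$ as a real Hilbert space. Define the $V$-valued map
$$U(t,x)(w)=A(t,x,w)\,e^{iw\cdot x/h}.$$
Each component is a spiral of the kind used by Nash (1956).

Fix $T\geq1$. On $[0,T]\times M$, all ordinary derivatives of $A$ and $\rho$ are bounded independently of $h$, $q$ and $\nu$, by smooth dependence for ODEs. Below, constants in $O(\cdot)$ may depend on $M,g,T$, but the constants $C,c$ do not.

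Differentiating gives
$$D^jU=(i\xi)^{\otimes j}U+O(h),\qquad\partial_tU=-\sigma\rho(\xi,\xi)U,\qquad\langle DU,DU\rangle=g+\rho+O(h^2).\tag{23}$$
We also have $h\operatorname{div}(\rho\,DU)=-\rho(\xi,\xi)U+O(h)$. Thus (P3) gives
$$\mathcal E:=\partial_tU-K\,h\operatorname{div}(\rho\,DU)=O(h).\tag{24}$$
These error bounds hold in each norm $|\cdot|_a$, also after one time derivative.

Put $\ell=5s+2$. For small $h$, it follows that $|U|_{\ell+1}+|\partial_tU|_\ell\le C$. Moreover, for a vector $X$ and a symmetric tensor $Q'$ with $|X|^2+|Q'|^2=1$,
$$|X^iD_iU+Q'^{ij}D_iD_jU|^2=\int A^2\big((X\cdot\xi)^2+Q'(\xi,\xi)^2\big)d\nu+O(h)\ge c.\tag{25}$$
The last step applies (22) to $Q'$ and to $X\otimes X$, and uses $(X\cdot\xi)^4\le|X|^2(X\cdot\xi)^2$.

We pass from $V$ to $\mathbb R^q$ by a linear map $Z$ of one of two kinds.

- If $\dim V=q$, then $Z$ may be an isometry.
- Otherwise $Z$ is *Gaussian*: $Zf=\sum_j\langle f,e_j\rangle Z_j$, where $(e_j)$ is an orthonormal basis of $V$ and the $Z_j\sim\mathcal N(0,I_q/q)$ are independent. We allow this choice for any $\dim V$.

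For a smooth $V$-valued field, the Gaussian series converges almost surely in every Sobolev space. In both cases, $Z$ therefore commutes with $\partial_t$, $D$, $K$ and multiplication by real tensor fields.

Put $\bar v=ZU$. Call $Z$ *$\beta$-accurate* if, for all $t\le T$, all $x,y\in M$ and all $i,j\le\ell$,
$$\begin{gathered}\big|D^i\bar v\cdot D^j\bar v-\langle D^iU,D^jU\rangle\big|\le\beta,\qquad|Z\mathcal E|_\ell\le\beta,\\ \big|\bar v(T,x)\cdot\bar v(T,y)-\langle U(T,x),U(T,y)\rangle\big|\le\beta.\end{gathered}\tag{26}$$

**Proposition A.7.** *There are $T\ge1$ and $\beta>0$, depending only on $d,s,\kappa,\alpha$, such that the following holds for small $h$. If $\nu$ is $\alpha$-spanning and $Z$ is $\beta$-accurate, then the flow with $v(0)=ZU(0)$ converges rapidly to a free solution of $Dv\cdot Dv=g$. If $\nu$ is also $\alpha$-separating, the limit is injective.*

*Proof.* Let $\beta\le1$. By (26), $|\bar v|_\ell\le C$. By (23) and (26), the residual $\bar R=D\bar v\cdot D\bar v-g$ satisfies $|\bar R-\rho|_{\ell-1}\le C\beta$ for small $h$. We have
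$$\partial_t\bar v-\mathcal F(\bar v)=Z\mathcal E-K\,h\operatorname{div}\big((\bar R-\rho)D\bar v\big).$$
By (12), the right side is at most $C\beta$ in $|\cdot|_\ell$.

For small $h$ we have $|g|_\ell\le C$. So (12) also shows that $\mathcal F$ is $C$-Lipschitz in $|\cdot|_\ell$ within distance one of $\bar v$. Gronwall's inequality gives
$$|v(T)-\bar v(T)|_\ell\le C\beta e^{CT},\qquad|R(T)|_0\le Ce^{-cT}+C\beta e^{CT},\tag{27}$$
provided $\beta e^{CT}$ is small.

Under that proviso, (25)–(27) bound the least singular value of $J$ at time $T$ from below. Hence $v(T)$ is $B$-nondegenerate and $|Dv(T)|_{5s+1}+|g|_{4s}\le B$, where $B$ **does not depend on $T$**.

We choose the parameters in the following order.

1. Choose $\vartheta\le1$ small in terms of $d,s,\kappa,\alpha$.
2. Take $\varepsilon=\varepsilon(B,\vartheta)$ from Proposition A.5.
3. Choose $T$ with $Ce^{-cT}\le\varepsilon/2$.
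4. Choose $\beta$ so that the proviso holds and $C\beta e^{CT}\le\min(\varepsilon/2,\vartheta)$.
5. Take $h$ small.

Proposition A.5 now applies from time $T$. The flow converges rapidly to a solution $v_\infty$ with $|v_\infty-\bar v(T)|_2\le2\vartheta$. For small $\vartheta$, this solution is free by (25) and (26).

It remains to prove injectivity. We have $|D^2v_\infty|\le C$ and $Dv_\infty\cdot Dv_\infty\ge\kappa^{-1}g_0$. If $x,y$ are at $g_0$-distance $h\lambda$, Taylor's formula along a minimizing geodesic gives
$$|v_\infty(x)-v_\infty(y)|\ge\kappa^{-1/2}\lambda-C\lambda^2.$$
This is positive for $0<\lambda\le\lambda_0$, where $\lambda_0$ is a constant.

If $\lambda>\lambda_0$, then $|x-y|\ge h\lambda_0/2$ for small $h$. Use the inequality $|ae^{i\phi}-b|^2\ge ab|e^{i\phi}-1|^2$ for $a,b>0$. With Lemma A.6 and the separating condition, it gives $|U(T,x)-U(T,y)|^2\ge c$, where $c$ is independent of $\vartheta$ and $T$. Therefore
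$$|v_\infty(x)-v_\infty(y)|\ge\sqrt{c-4\beta}-4\vartheta>0$$
when $\vartheta$ and $\beta$ are small. ∎

### A.4. The Random Initialization

Let
$$\nu_m=\frac1m\sum_{r=1}^m\chi(w_r)^2\delta_{w_r},\qquad\nu_\infty=\chi^2\mu .$$
Conditionally on the frequencies, the initial network divided by $h$ is $ZU(0)$, with $\nu=\nu_m$ and $Z$ Gaussian. The same holds for $m=\infty$.

**Lemma A.8.** *There is $\alpha=\alpha(d,s,\kappa)>0$ such that, if $C\log(1/(h\delta))\le m\le\infty$, then $\nu_m$ is $\alpha$-spanning and $\alpha$-separating with probability at least $1-\delta/3$.*

*Proof.* Suppose $|Q|=1$ and $\langle g,Q\rangle\le1/(2\kappa)$. The positive and negative parts of $Q$ satisfy
$$\kappa^{-1}\operatorname{tr}Q_+-\kappa\operatorname{tr}Q_-\le\frac1{2\kappa},\qquad\operatorname{tr}Q_++\operatorname{tr}Q_-\ge1.$$
So $Q$ has an eigenvalue at most $-1/(4d\kappa^2)$. Extend $Q$ by zero on the normal space, so that $Q(\xi,\xi)=Q(w,w)$. It then belongs to the compact set $\mathcal Q$ of unit forms on $\mathbb R^d$ that have such an eigenvalue.

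The density of $\nu_\infty$ is positive on the open unit ball. Hence $\int Q(w,w)_-\,d\nu_\infty$ has a positive minimum on $\mathcal Q$.

The function $y\mapsto\int|1-e^{iw\cdot y}|^2d\nu_\infty$ is positive for $y\ne0$ and comparable to $|y|^2$ near zero. By the Riemann–Lebesgue lemma, it has a positive limit at infinity. So $\nu_\infty$ has both properties, with some constant $2\alpha$.

For finite $m$, consider the functions of $w$
$$\chi^2\,Q(w,w)_-\quad(Q\in\mathcal Q),\qquad\frac{\chi^2\,|1-e^{iw\cdot y}|^2}{\min(|y|^2,1)}\quad(0<|y|\le2/h).$$
They are bounded by $4$, and they are $C/h$-Lipschitz in the parameters $Q$ and $(|y|,y/|y|)$. They therefore have an $\alpha/4$-net of size $(C/h)^C$ in the supremum norm. Hoeffding's inequality and a union bound finish the proof. ∎

The next lemma is a random projection estimate of the type in Baraniuk & Wakin (2009).

**Lemma A.9.** *Fix $T\geq1$, $\beta\in(0,1]$ and an $\alpha$-spanning $\nu$. If $h$ is small and $q\ge C\beta^{-2}\log(1/(h\delta))$, then a Gaussian $Z$ is $\beta$-accurate with probability at least $1-\delta/3$.*

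*Proof.* Let $\Omega$ be $[0,T]\times M$ or $M\times M$, with the rescaled metric on $M$. For small $h$, its volume is at most $h^{-2n-1}$. Let $f_1,f_2$ be smooth $V$-valued tensor fields on $\Omega$, bounded by $b$ together with their first derivatives. Put
$$X=Zf_1\cdot Zf_2-\langle f_1,f_2\rangle.$$

At each point, the components of $X$ and of its first derivatives are averages of $q$ independent centered variables with subexponential norm at most $Cb^2$. By Bernstein's inequality, their $L^p$ norms are at most $Cb^2\sqrt{p/q}$ for $2\le p\le q$.

For $p\ge2n+1$, Morrey's and Hölder's inequalities on unit balls give
$$\sup_\Omega|X|^p\le C^p\int_\Omega\big(|X|^p+|\nabla_\Omega X|^p\big),$$
with $C$ independent of $p$. Hence, for $\lambda\in(0,1]$,
$$\mathbb P\big(\sup|X|>\lambda b^2\big)\le h^{-2n-1}\big(C\lambda^{-1}\sqrt{p/q}\big)^p.$$
Take $p$ to be a large multiple of $\log(1/(h\delta))$. When $q\ge C\lambda^{-2}p$, this probability is below any prescribed constant fraction of $\delta$.

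Apply this with $b=C$ and $\lambda=c\beta$ to the pairs $(D^iU,D^jU)$ and $(U(T,x),U(T,y))$. This gives the first and third conditions in (26). Apply it with $b=O(h)$ and $\lambda=1$ to the pairs $(D^j\mathcal E,D^j\mathcal E)$. This gives $|Z\mathcal E|_\ell=O(h)\le\beta$. ∎

*Proof of Theorem 3.1.* Take $\alpha$ from Lemma A.8, and then $T$ and $\beta$ from Proposition A.7. Apply Lemma A.8, and then Lemma A.9 conditionally on the frequencies. With probability at least $1-2\delta/3$, Proposition A.7 shows that $u=hv$ converges rapidly to an injective free isometric immersion. Since $M$ is compact, this is an embedding.

It remains to make the constants non-random. Only frequencies with $|w_r|<1$ contribute to $v(0)$, so $\mathbb E\|v(0)\|_a^2$ is bounded independently of $m$. Apply Markov's inequality with failure probability $2^{-a}\delta/3$ for each $a\ge1$. Outside an event of probability $\delta/3$, all norms of $v(0)$ then have non-random bounds. Lemma A.3 and Proposition A.5 carry these bounds to the constants in (4). ∎

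## B. Proof of Theorem 3.2

Constants here may depend on $M,g,s,h,q,\delta$, but not on $m,N,\tau$. Write $v_\theta=u_\theta/h$, and let $v(t)$ be the flow started at $v_{\theta_0}$. For small $\zeta$, the width condition of Theorem 3.1 holds. We work on the event of that theorem, on which
$$|v(t)|_2\le C,\qquad|R(t)|_0\le C(1+t)^{-2}.$$
We use Markov's inequality three more times, each with failure probability at most $\delta/3$.

*Step 1: derivatives in the parameters.* At initialization, put $y_r=(1+|a_r|+|b_r|)(1+|w_r|)^2$. Since $2s-n>8$, we have $\mathbb Ey_r^4<\infty$. By Markov's inequality, $m^{-1}\sum_ry_r^4\le C$. In particular, $\max_ry_r\le Cm^{1/4}$.

Fix a ball about $\theta_0$. On it, the derivatives of the $r$-th neuron, of order at most two in $x$ and at most two in the parameters, are bounded by $Cy_r$. The second derivative in $\theta$ is block diagonal over the neurons. Thus, as maps into $C^2$,
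$$\|\partial_\theta v_\theta\|\le C,\qquad\|\partial_\theta^2v_\theta\|\le Cm^{-1/2}\max_ry_r\le Cm^{-1/4}.\tag{28}$$

*Step 2: the kernel.* Let $\Phi(x)=\partial_\theta v_\theta(x)$ at $\theta_0$. The field $\Phi(x)\Phi(y)^\top$ is an average of $m$ independent fields with mean $\Theta(x,y)I_q$. Since $2n+8<2s-n$, these fields have finite second moment in $H^{n+4}(M\times M)\subset C^3(M\times M)$. By Markov's inequality,
$$\|\Phi\Phi^\top-\Theta I_q\|_{C^3}\le Cm^{-1/2}.\tag{29}$$

*Step 3: the samples.* Define the parameter vector
$$G(t)=\frac\gamma{|M|}\int_MR^{ij}(t)\,(D_j\Phi)^\top D_iv(t)\,dx .$$
Let $\hat G(t)$ be the same expression with the mean over $M$ replaced by the sample mean. The function $G$ is $C$-Lipschitz, and $\|G(t)\|\le C(1+t)^{-2}$.

The flow is independent of the samples. Conditionally on $\theta_0$, we therefore have $\mathbb E\|\hat G(t)-G(t)\|\le CN^{-1/2}(1+t)^{-2}$. By Markov's inequality,
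$$\sum_{j\ge0}\tau\|\hat G(j\tau)-G(j\tau)\|\le CN^{-1/2}.\tag{30}$$

*Step 4: a reference path.* Put $\bar\theta(t)=\theta_0-\int_0^tG$. This path stays in a fixed ball about $\theta_0$. We use (28) on the ball whose radius is larger by one.

The field $-\Phi G(t)$ is the velocity $\partial_tv$ with $\Theta I_q$ replaced by $\Phi\Phi^\top$. By (29),
$$|\Phi G(t)+\partial_tv|_2\le Cm^{-1/2}(1+t)^{-2}.$$
Integrate in time, and use Taylor's formula with (28). This gives
$$|v_{\bar\theta(t)}-v(t)|_2\le C\zeta,\qquad\text{and hence}\qquad\|\gamma\nabla\hat L(\bar\theta(t))-\hat G(t)\|\le C\zeta.\tag{31}$$
By (30), (31) and the Lipschitz bound on $G$, the points $\bar\theta_j=\bar\theta(j\tau)$ satisfy
$$\bar\theta_{j+1}=\bar\theta_j-\gamma\tau\nabla\hat L(\bar\theta_j)+d_j,\qquad\sum_{i<j}\|d_i\|\le C(1+j\tau)\zeta .$$

*Step 5: stability.* Let $R_\theta$ be the residual of $v_\theta$. By (28), the Hessian of $\hat L$ is the sum of a bounded positive semidefinite matrix and a matrix of norm at most $C|R_\theta|_0$. For small $\tau$, it follows that
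$$\|I-\gamma\tau\nabla^2\hat L(\theta)\|\le1+C\tau|R_\theta|_0 .$$

Put $e_j=\|\theta_j-\bar\theta_j\|$, so that $e_0=0$. If $e_j\le1$, then $|R_\theta|_0\le C((1+j\tau)^{-2}+\zeta+e_j)$ on the segment from $\bar\theta_j$ to $\theta_j$. Hence
$$e_{j+1}\le\Big(1+C\tau\big((1+j\tau)^{-2}+\zeta+e_j\big)\Big)e_j+\|d_j\|.$$

Suppose that $j\tau\le\zeta^{-1/3}$ and that $e_i\le\zeta^{1/3}$ for all $i<j$. Then the product of the first $j$ factors is bounded by a constant. For small $\zeta$, this gives
$$e_j\le C(1+j\tau)\zeta\le C\zeta^{2/3}\le\zeta^{1/3}.$$
By induction, $e_j\le C(1+j\tau)\zeta$ throughout the stated range. Combining this with (28), (31) and (4) proves the theorem. ∎

## C. Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Let $\nu$ be uniform on $w_1,\dots,w_l$, and let $Z:V\to\mathbb R^{2l}$ be the natural isometry. Then $hZU(0)$ is the stated initial map. By (24), $Z$ is $\beta$-accurate for small $h$. By Proposition A.7, it suffices to make $\nu$ $\alpha$-spanning for some $\alpha=\alpha(d,\kappa)>0$.

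For general $\kappa$, take a $1/(16d\kappa^2)$-net of the unit sphere. Let $\mathcal Q$ be the set in the proof of Lemma A.8. Each $Q\in\mathcal Q$ satisfies $Q(w_r,w_r)\le-1/(8d\kappa^2)$ at some point of the net. This gives the spanning condition.

For $\kappa$ near $1$, choose $l=d(d+1)/2$ vectors such that the $w_r\otimes w_r$ form a basis of the symmetric matrices. After a linear transformation we may assume $\sum_rw_r\otimes w_r=I$, which forces $|w_r|\le1$. Every unit form $Q$ satisfies $\sum_r|Q(w_r,w_r)|\ge c_d>0$. If also $\langle g,Q\rangle\le\alpha$, then
$$2\sum_rQ(w_r,w_r)_-\ge c_d-\operatorname{tr}Q\ge c_d-\alpha-\sqrt d\,(\kappa-1).$$
This gives the spanning condition when $\alpha$ and $\kappa-1$ are small in terms of $d$. ∎

*Proof of Theorem 3.4.* We use Proposition A.5 at fixed $h$. Nondegeneracy is stable under small $C^{s+2}$ perturbations, and embeddings form a $C^1$-open set. So it suffices to show that $u_*/h$ is $B$-nondegenerate for some $B$. For a free map, this was noted in Section A.2.

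In the second case, let $g_*$ and $\mathrm{II}$ be the first and second fundamental forms of $u_*$. Regard $S$ as a contravariant tensor, and put $S'=S\,d\mathrm{vol}_{g_0}/d\mathrm{vol}_{g_*}$. Up to a smooth positive factor, the tangential and normal parts of $JYS$ are $\operatorname{div}_{g_*}S'$ and $\langle\mathrm{II},S'\rangle$. Hence, for each $a$,
$$\|\operatorname{div}_{g_*}S'\|_a+\|\langle\mathrm{II},S'\rangle\|_a\le C\|JYS\|_a.\tag{32}$$

Write $S'=S_0+\tfrac12\langle\mathrm{II},S'\rangle\,\mathrm{II}^{-1}$, so that $\langle\mathrm{II},S_0\rangle=0$. On the rank-two bundle of such tensors $S_0$, the operator $\operatorname{div}_{g_*}$ is elliptic. Indeed, if $S_0\xi=0$ with $\xi\neq0$, then $S_0$ is a multiple of $\xi^\perp\otimes\xi^\perp$. Since $\mathrm{II}$ is definite, that multiple is zero.

This elliptic operator is also injective. An element of its kernel is smooth, and corresponds to a tensor $S$ with $JYS=0$. Such an $S$ is orthogonal to $du_*\cdot df+df\cdot du_*$ for every smooth $f:M\to\mathbb R^3$. On a closed surface of positive curvature in $\mathbb R^3$, every smooth symmetric 2-tensor has this form (Nirenberg, 1953; Han & Hong, 2006, Lemma 9.2.2). So $S=0$.

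The elliptic estimate therefore gives $\|S_0\|_a\le C\|\operatorname{div}_{g_*}S_0\|_{a-1}$. Together with (32), this yields $\|S\|_a\le C\|JYS\|_a$. Finally, $\operatorname{div}S$ is a combination of $\operatorname{div}_{g_*}S'$ and $S'$ with smooth coefficients. Thus $\|YS\|_a\le C\|JYS\|_a$, as required. ∎
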